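\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\gI}{\gamma_{\calI}^{-1}}
\newcommand{\gO}{\gamma_{\calO}^{-1}}
\newcommand{\avec}{\vec{a}}

\title{A Short Proof of the Risk Bound for\\ Fast Function to Function Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the risk of the Triple-Basis Estimator (3BE) of Oliva et al., which learns a mapping between functions by least squares on random features. The known proof of its rate depends on a uniform approximation theorem for random features and on an empirical process bound for truncated least squares. We give a self-contained proof that uses neither. It consists of variance computations and one identity for an orthogonal projection, and it gives a sharper bound. The original statement leaves its conditioning unspecified and omits a truncation that its proof uses. We prove the rate both with and without truncation, each under an explicit conditioning, and show by example that the distinction is necessary.
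\end{abstract}

\section{Introduction}

In function to function regression (FFR) one learns a mapping $q=f(p)$ from $N$ pairs of functions, each seen only through about $n$ noisy evaluations. The 3BE \cite{ffr} expands inputs and outputs in orthonormal bases, sends the input coefficients through $D\asymp n\log n$ random cosine features, and fits every output coefficient by ordinary least squares (OLS). The main theorem of \cite{ffr} bounds its squared $L_2$ risk, with probability at least $1-\delta$, by
\begin{equation}\label{eq:rate}
O\Big(\calR^{2/(2+\gO)}\Big),\qquad\text{where}\quad
\calR=n^{-1/(2+\gI)}+\frac{n\log(n)\log(N)}{N}.
\end{equation}
Here $\gI$ and $\gO$ describe the smoothness of the inputs and outputs.

The difficulty is that nothing is assumed about the covariance of the features, so OLS may extrapolate wildly. Our approach is to append the query to the design matrix and consider its leverage $h$. The prediction error, multiplied by $1-h$, is exactly a residual plus a weighted sum of noise. By symmetry the query has an average residual and an average leverage, and the average leverage is at most $D/N$.

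\paragraph{Our Contribution}
We prove \eqref{eq:rate} with no covering numbers, exponential inequalities or matrix inverses, and without invoking any result of the papers we cite. The argument is in Appendix~\ref{app:proof}. It treats the untruncated and truncated estimators together, allows singular designs and unbounded bases, and yields the faster rate \eqref{eq:better}. Appendix~\ref{app:scope} extends it to arbitrary training sample sizes and shows which readings of the original statement are false.

\section{Related Work}

The proof in \cite{ffr} reduces FFR to one scalar problem per output coefficient and then appeals to an analogue of the main theorem of \cite{drr}. That theorem has three ingredients: a pseudoinverse calculation for the population least squares fit, the uniform kernel approximation of \cite[Claim~1]{rr07}, and the oracle inequality \cite[Theorem~11.3]{gkkw}. The last two are proved by covering and concentration arguments. We need none of the three. We do keep the comparison vector $\psi_\alpha$ of \cite{drr,ffr}, their use of the Lipschitz property of the kernel, and their standard estimates for projection series. Bounding a random approximation in mean square goes back to Maurey; see \cite{barron} and, for random features, \cite{rr08}.

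The work closest to our argument is the leave-one-out analysis of Forster and Warmuth \cite{fw}, and that of Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite[Theorem~1]{mvz}, who use it to sharpen \cite[Theorem~11.3]{gkkw}. We take from them the idea of combining leverage with exchangeability. The underlying identity is the classical leaving-one-out lemma \cite{cw}. Related arguments are used for series regression in \cite{ykt}, where random features are mentioned as a possible application, and for ridge regression in \cite{mr}.

One could substitute the theorem of \cite{mvz} into the original proof, but this would cover only truncated predictions and identically distributed data. Since a constant factor on the approximation error is harmless here, we can skip the excess risk comparison of \cite{fw,mvz} and simply take the second moment of the identity itself.

\section{Model}

The inputs $p_0,\dots,p_N:[0,1]^l\to\R$ are drawn independently from a law $\Phi$ on a class $\calI$. The outputs $q_i=f(p_i):[0,1]^k\to\R$ lie in a class $\calO$. Index $0$ denotes the query. The observation $P_i$ consists of $n_i$ uniform points $X_{ij}$ and the values $p_i(X_{ij})+\epsilon_{ij}$. For $i\ge1$, the observation $Q_i$ consists in the same way of $m_i$ evaluations of $q_i$ with errors $\xi_{ij}$. Each of the two families of errors is i.i.d.\ and centered, with variance at most $\varsigma$. Inputs, sample points and errors are mutually independent.

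\subsection{Basis Functions and Projections}

Fix an orthonormal basis $\{\varphi_j\}_{j\in\Z}$ of $L_2([0,1])$, and write $\varphi_\alpha$, $\alpha\in\Z^d$, for its tensor products. The true and empirical coefficients are
\[
a_\alpha(g)=\langle g,\varphi_\alpha\rangle,\qquad
a_\alpha(P_i)=\frac1{n_i}\sum_{j=1}^{n_i}\big(p_i(X_{ij})+\epsilon_{ij}\big)\varphi_\alpha(X_{ij}),
\]
and $a_\alpha(Q_i)$ is defined likewise. For a finite index set $U$, the vector $\avec_U(\cdot)$ lists the coefficients in $U$. We put $g_U=\sum_{\alpha\in U}a_\alpha(g)\varphi_\alpha$ and $\tilde p_i=\sum_{\alpha\in U}a_\alpha(P_i)\varphi_\alpha$.

\subsection{Function to Function Mapping}

Let $K(x)=e^{-x^2/2}$ and fix $\sigma>0$. Each coefficient $f_\alpha(p)=a_\alpha(f(p))$ has the form
\begin{equation}\label{eq:map}
f_\alpha(p)=\sum_{j\ge1}\theta_{\alpha j}K\big(\norm{g_{\alpha j}-p}_2/\sigma\big),
\qquad g_{\alpha j}\in\calI,\quad \sum_j|\theta_{\alpha j}|\le B_\alpha<\infty.
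\end{equation}
In particular $|f_\alpha|\le B_\alpha$.

\section{Triple-Basis Estimator}

Choose finite sets $U\subset\Z^l$ and $V\subset\Z^k$. Independently of the data, draw $W=(\omega_j,b_j)_{j=1}^D$ with independent entries $\omega_j\sim\calN(0,\sigma^{-2}I_{|U|})$ and $b_j\sim\mathrm{Unif}[0,2\pi]$. The features are
\[
z(x)=\sqrt{2/D}\,\big(\cos(\omega_j^Tx+b_j)\big)_{j=1}^D,\qquad x_i=\avec_U(P_i),\qquad z_i=z(x_i).
\]
Let $\bZ$ have rows $z_1^T,\dots,z_N^T$, and let $\hat\psi_\alpha$ minimize $\sum_{i=1}^N(a_\alpha(Q_i)-\psi^Tz_i)^2$ over $\psi\in\R^D$. If $\bZ^T\bZ$ is singular, any measurable choice of minimizer will do. With $\hat f_\alpha(P_0)=\hat\psi_\alpha^Tz_0$, the 3BE and its truncated version are
\[
\hat q_0=\sum_{\alpha\in V}\hat f_\alpha(P_0)\,\varphi_\alpha,\qquad
\bar q_0=\sum_{\alpha\in V}T_{B_\alpha}\big(\hat f_\alpha(P_0)\big)\,\varphi_\alpha,
\]
where $T_B$ clips its argument to $[-B,B]$, as in \cite{drr}.

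\section{Theory}

\subsection{Assumptions}

For $\nu,\gamma\in(0,\infty)^d$ let $\kappa_\alpha^2=\sum_{j=1}^d(\nu_j|\alpha_j|)^{2\gamma_j}$ and $\gamma^{-1}=\sum_j\gamma_j^{-1}$. The Sobolev class with parameters $(\nu,\gamma,A)$ consists of the functions $g$ with $\sum_\alpha\kappa_\alpha^2a_\alpha(g)^2\le A$ and $\norm g_\infty\le A$. We label input and output parameters by $\calI$ and $\calO$, and take $n,N\ge2$.

\begin{enumerate}[label=\textbf{A.\arabic*}]
\item \emph{Sobolev classes.} $\calI$ and $\calO$ are Sobolev classes.
\item \emph{Mapping.} Equation \eqref{eq:map} holds, and $\sum_\alpha(\kappa^{\calO}_\alpha)^2B_\alpha^2\le A_{\calO}$.
\item \emph{Observations.} $n_i,m_i\asymp n$, and the query is observed like a training input. This means that either
(a) $(n_0,\dots,n_N)$ is exchangeable, for instance constant or i.i.d., or
(b) $n_1,\dots,n_N$ are arbitrary fixed numbers and $n_0=n_J$ with $J$ uniform on $\{1,\dots,N\}$.
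The sizes and $J$ are independent of the remaining randomness.
\item \emph{Bases.} $D\asymp n\log n$, $U=\{\alpha:\kappa^{\calI}_\alpha\le t\}$ with $t\asymp n^{1/(2+\gI)}$, and $V=\{\alpha:\kappa^{\calO}_\alpha\le u\}$ for some $u>0$.
\end{enumerate}

These are the assumptions and tuning of \cite{ffr}, with the sampling of the query made explicit. The original proof needs i.i.d.\ data in order to apply \cite[Theorem~11.3]{gkkw}, so its setting falls under A.3(a).

Below, $C$ denotes constants that depend only on the Sobolev parameters, $\sigma$, $\varsigma$, $B_0$ and the constants implicit in $\asymp$. Since $\kappa^{\calO}_\alpha$ is bounded away from zero for $\alpha\neq0$, A.2 gives $\sum_\alpha B_\alpha^2\le C$.

\subsection{Risk Upperbound}

A bound on an expectation that holds ``with probability $1-\delta$'' concerns a conditional expectation, and \cite{ffr} does not say what is held fixed. Let $\calG$ denote the design, that is, the $\sigma$-field generated by $W$, the inputs $(p_i,P_i)_{i=0}^N$, the sample sizes and, in case (b), $J$.

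\begin{theorem}\label{thm:main}
Assume A.1--A.4, let $\delta\in(0,1)$, and for a suitable constant $C$ put
\begin{equation}\label{eq:E}
\calE=\frac{A_{\calO}}{u^2}+\frac C\delta\left(n^{-2/(2+\gI)}+\frac DN+\frac{|V|D}{nN}\right).
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $N\ge12D/\delta$, then $\E\big[\norm{q_0-\hat q_0}_2^2\mid\calG\big]\le\calE$ with probability at least $1-\delta$.
\item For every $N$, $\E\big[\norm{q_0-\bar q_0}_2^2\mid W\big]\le\calE$ with probability at least $1-\delta$.
\end{enumerate}
In particular, fix $\delta$ and take $u\asymp\calR^{-1/(2+\gO)}$ as in \cite{ffr}. Then each of these risks is
\[
O\left(\Big(n^{-1/(2+\gI)}+\frac{n\log(n)\log(N)}{N}\Big)^{2/(2+\gO)}\right)
\quad\text{with probability at least }1-\delta.
\]
\end{theorem}

The proof is in the appendix. Part (i) concerns the estimator exactly as printed in \cite{ffr}. Because $D/N\le C\calR/\log N$, its condition holds for all large $N$ whenever the bound \eqref{eq:rate} stays bounded. Part (ii) is the statement that the original proof addresses, since the theorem imported from \cite{drr} truncates the prediction and conditions on $W$.

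The two parts cannot be merged: without truncation, the risk given $W$ alone can be infinite. Nor can the convention on the query in A.3 be dropped. Proposition~\ref{prop:false} gives the examples.

When $n\to\infty$ with $N\ge D$, the bracket in \eqref{eq:E} is of smaller order than \eqref{eq:rate}, so $\delta$ does not affect the leading constant. Moreover, for $N\ge D$ the choice $u\asymp(N/\log n)^{1/(2+\gO)}$ in \eqref{eq:E} improves the rate to
\begin{equation}\label{eq:better}
O\left(n^{-2/(2+\gI)}+\frac{n\log n}{N}+\Big(\frac{\log n}{N}\Big)^{2/(2+\gO)}\right).
\end{equation}

\section{Conclusion}

The risk bound for the 3BE rests on two facts. Some linear function of the features approximates each $f_\alpha$ in mean square, and OLS inherits this accuracy at queries of small leverage. Queries of large leverage have probability $O(D/N)$, and one may either charge them to $\delta$ or control them by truncation.

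\appendix
\section{Appendix: Proof of the Risk Bound}\label{app:proof}

\subsection*{Projection Series Estimates}

Let $g$ lie in a Sobolev class and let $s>0$. The ellipsoid condition, and the fact that $\kappa_\alpha\le s$ forces $|\alpha_j|\le s^{1/\gamma_j}/\nu_j$ for each $j$, give
\begin{equation}\label{eq:tail}
\sum_{\kappa_\alpha>s}a_\alpha(g)^2\le \frac{A}{s^2},\qquad
|\{\alpha:\kappa_\alpha\le s\}|\le C\big(1+s^{\gamma^{-1}}\big).
\end{equation}
For a uniform point $X$ and an independent error $\epsilon$, the variable $(g(X)+\epsilon)\varphi_\alpha(X)$ has mean $a_\alpha(g)$ and second moment at most $(A^2+\varsigma)\E\varphi_\alpha(X)^2=A^2+\varsigma$. Hence, given the functions and sample sizes, every empirical coefficient is unbiased with variance at most $C/n$. By Parseval's identity and A.4,
\begin{equation}\label{eq:input}
\E\norm{p_i-\tilde p_i}_2^2\le \frac{C|U|}{n}+\frac{A_{\calI}}{t^2}\le\frac{C}{t^2}.
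\end{equation}

\subsection*{Two Lemmas}

\begin{lemma}\label{lem:approx}
For each $\alpha$ there is a vector $\psi_\alpha\in\R^D$, random only through $W$, such that the errors $r_i=f_\alpha(p_i)-\psi_\alpha^Tz_i$ satisfy $\E r_i^2\le CB_\alpha^2/t^2$ for $0\le i\le N$.
\end{lemma}

\begin{proof}
Fix $g\in\calI$ and put $x=\avec_U(g)$. Given $P_i$, the product $z(x)^Tz_i$ is the average of $D$ independent copies of
\[
2\cos(\omega^Tx+b)\cos(\omega^Tx_i+b)=\cos\big(\omega^T(x-x_i)\big)+\cos\big(\omega^T(x+x_i)+2b\big).
\]
Its conditional mean is therefore $K(\norm{x-x_i}_2/\sigma)=K(\norm{g_U-\tilde p_i}_2/\sigma)$, and its conditional variance is at most $4/D$. Since $K$ is $1$-Lipschitz, \eqref{eq:tail}, \eqref{eq:input} and $1/D\le C/t^2$ give
\[
\E\Big(K\big(\norm{g-p_i}_2/\sigma\big)-z(x)^Tz_i\Big)^2
\le\frac4D+\frac1{\sigma^2}\E\big(\norm{g-g_U}_2+\norm{p_i-\tilde p_i}_2\big)^2\le\frac C{t^2}.
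\]
Take $\psi_\alpha=\sum_j\theta_{\alpha j}z(\avec_U(g_{\alpha j}))$, which converges because $\norm{z(\cdot)}_2\le\sqrt2$. The claim follows from \eqref{eq:map} and Minkowski's inequality.
\end{proof}

Let $\bZ_+$ have rows $z_0^T,\dots,z_N^T$, and let $H$ be the orthogonal projection of $\R^{N+1}$ onto its column space. The leverage of the query is $h=H_{00}\in[0,1]$. Write $d_\alpha=\hat f_\alpha(P_0)-f_\alpha(p_0)$ for the prediction error.

\begin{lemma}\label{lem:loo}
Under A.3(a), $\E h\le D/N$, and for every $\alpha$,
\[
\E\big[(1-h)^2d_\alpha^2\big]\le C\Big(\frac{B_\alpha^2}{t^2}+\frac{D}{nN}\Big).
\]
\end{lemma}

\begin{proof}
Label the query with its own prediction, by setting
\[
y=\big(\hat f_\alpha(P_0),a_\alpha(Q_1),\dots,a_\alpha(Q_N)\big)^T.
\]
The vector $\hat\psi_\alpha$ fits coordinate $0$ exactly and is optimal for the remaining coordinates, so it minimizes $\norm{y-\bZ_+\psi}_2$. Thus $Hy=\bZ_+\hat\psi_\alpha$ and $((I-H)y)_0=0$. On the other hand, with $\psi_\alpha$ and $r=(r_0,\dots,r_N)^T$ from Lemma~\ref{lem:approx},
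\[
y=\bZ_+\psi_\alpha+r+\zeta+d_\alpha e_0,
\]
where $e_0$ is the $0$th unit vector, $\zeta_0=0$, and $\zeta_i=a_\alpha(Q_i)-a_\alpha(q_i)$ for $i\ge1$. Applying $I-H$ and reading off coordinate $0$ yields
\[
(1-h)\,d_\alpha=(H\zeta)_0-w_0,\qquad\text{where } w=(I-H)r.
\]
Given $\calG$, both $H$ and $w$ are fixed, while the $\zeta_i$ are independent and centered with variance at most $C/n$. As $\sum_iH_{0i}^2=(H^2)_{00}=h$, we get
\begin{equation}\label{eq:cond}
\E\big[(1-h)^2d_\alpha^2\mid\calG\big]\le w_0^2+Ch/n.
\end{equation}
The pairs $(z_i,r_i)$, $0\le i\le N$, are exchangeable, and permuting them permutes the pairs $(H_{ii},w_i)$ in the same way. Hence
\[
\E h=\frac{\E\operatorname{tr}H}{N+1}\le\frac DN,\qquad
\E w_0^2=\frac{\E\norm w_2^2}{N+1}\le\frac{\E\norm r_2^2}{N+1}\le\frac{CB_\alpha^2}{t^2}.
\]
Taking expectations in \eqref{eq:cond} finishes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

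Let $\Delta=\sum_{\alpha\in V}d_\alpha^2$. Under A.3(a), let $G=\{h\le1/2\}\in\calG$. Markov's inequality and Lemma~\ref{lem:loo}, summed over $V$, give
\begin{equation}\label{eq:key}
\Prob(G^c)\le\frac{6D}N,\qquad \E[\Delta\mathbf 1_G]\le C\Big(\frac1{t^2}+\frac{|V|D}{nN}\Big).
\end{equation}
(Here $2$ would do in place of $6$. Under A.3(b), \eqref{eq:key} is Lemma~\ref{lem:sizes}.) By \eqref{eq:tail}, the coefficients outside $V$ contribute at most $A_{\calO}/u^2$ to either loss.

(i) We have $\Prob(G^c)\le\delta/2$. By Markov's inequality, $\mathbf 1_G\E[\Delta\mid\calG]\le(2/\delta)\E[\Delta\mathbf 1_G]$ outside another event of probability at most $\delta/2$. This proves (i).

(ii) Since $|f_\alpha|\le B_\alpha$, the error of a clipped coefficient is at most $\min(|d_\alpha|,2B_\alpha)$. The coefficients in $V$ thus contribute at most $\Delta\mathbf 1_G+C\mathbf 1_{G^c}$. Markov's inequality, applied to the expectation of this variable given $W$, proves (ii).

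For the rate, put $\rho=\calR^{2/(2+\gO)}$, so that $u^{-2}\asymp u^{\gO}\calR\asymp\rho$. If $N\ge D$, then $n^{-2/(2+\gI)}$ and $D/N$ are both at most $\min(1,C\calR)\le C\rho$, and \eqref{eq:tail} gives $|V|D/N\le C(D/N+u^{\gO}\calR)\le C\rho$. So $\calE=O(\rho)$. If $N<D$, only (ii) applies; its loss is at most $4\sum_\alpha B_\alpha^2$, while $\rho$ is bounded below. \qed

\section{Appendix: Scope of the Statement}\label{app:scope}

\subsection*{Arbitrary Training Sample Sizes}

\begin{lemma}\label{lem:sizes}
Under A.3(b), \eqref{eq:key} holds for $G=\{H_{00}\le1/3,\ H_{JJ}\le1/3\}\in\calG$.
\end{lemma}

\begin{proof}
Given $J$, swapping inputs $0$ and $J$ preserves the joint law of the inputs and the event $G$. Let $H'$ be the projection onto the column space of $\bZ$; it is independent of $J$. A diagonal entry of a projection is the largest square of that coordinate on the unit ball of its range, so $H_{JJ}\le H'_{JJ}$. Hence $\E h=\E H_{JJ}\le D/N$ and $\Prob(G^c)\le6D/N$.

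Fix $\alpha$ and let $w'=(I-H')(r_1,\dots,r_N)^T$. For some scalar $c$, the vector $r$ differs from $(c,w')$ by an element of the range of $H$, and $(0,w')$ is orthogonal to that range. So $w=(0,w')+c(I-H)e_0$, which gives
\[
w_0=c(1-h),\qquad w_J=w'_J-cH_{J0}.
\]
On $G$ we have $|H_{J0}|\le\sqrt{H_{00}H_{JJ}}\le1/3\le(1-h)/2$, and hence $|w_J|\le|w'_J|+|w_0|/2$. Since $w_J\mathbf 1_G$ and $w_0\mathbf 1_G$ have the same law, Minkowski's inequality gives
\[
\E[w_0^2\mathbf 1_G]\le4\,\E (w'_J)^2=\frac4N\E\norm{w'}_2^2\le\frac{CB_\alpha^2}{t^2}.
\]
Now multiply \eqref{eq:cond}, which used no symmetry, by $\mathbf 1_G$, take expectations and sum over $V$.
\end{proof}

\subsection*{Readings That Fail}

It is known that untruncated linear predictors have no useful distribution-free risk bound; see \cite[Section~2]{mvz}. The following examples show that such failures occur within the FFR model. They are not used in the proof above.

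\begin{proposition}\label{prop:false}
There are a basis and class parameters for which the following hold whenever $N\ge D\ge n+2$.
\begin{enumerate}[label=(\alph*)]
\item In one fixed model with all sample sizes equal to $n$, $\E[\norm{q_0-\hat q_0}_2^2\mid W]=\infty$ almost surely.
\item For every $M$ there is a model with all sample sizes equal to $n$ in which the risk of $\hat q_0$, given $W$ and the training data, exceeds $M$ with probability at least $1-2/N$.
\item If $n_1=\dots=n_N=n$ but $n_0=n+1$, there are models, depending on $n$ and $N$, in which both losses are at least $1$ with probability $1-o(1)$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $l=k=1$, $A_{\calI}=A_{\calO}=B_0=\varsigma=1$, $f=0$, $m_i=n$ and $\xi_{ij}\sim\calN(0,1)$. Let $\varphi_0,\varphi_1,\varphi_{-1},\dots$ be the Walsh functions in Paley order. Thus $\varphi_0\equiv1$, and the first $2^j$ functions equal $1$ on $[0,2^{-j})$.

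The feature vectors of at most $D$ distinct points $x^{(i)}$ are almost surely linearly independent. Indeed, a nontrivial combination of the functions $(\omega,b)\mapsto\cos(\omega^Tx^{(i)}+b)$ is analytic and not identically zero, so each new feature almost surely raises the rank until it is full. In each example $a_0(P_i)$ has a continuous law, so $\bZ$ has rank $D$ almost surely. Given $\calG$, the coefficient $\hat f_0(P_0)$ is then $\calN(0,\tau^2)$, where by Cauchy--Schwarz
\begin{equation}\label{eq:tau}
\tau^2=\frac{z_0^T(\bZ^T\bZ)^{-1}z_0}{n}\ge\frac{(v^Tz_0)^2}{n\norm{\bZ v}_2^2}\qquad\text{for all }v\ne0.
\end{equation}

For (a) and (b), use constant inputs $p_i\equiv c_i\in(0,1)$ and no input noise, so that $\norm{x_i}_2\le\sqrt{|U|}\,c_i$. Let $v\neq0$ be the component of $z_0$ orthogonal to $z(0)$. Since $z$ is Lipschitz, \eqref{eq:tau} gives $\tau\ge L/\max_{i\ge1}c_i$, where $L>0$ is random only through $W$ and $P_0$. Let $s_0,\dots,s_N$ be independent and uniform on $(0,1)$.

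(a) Take $c_i=e^{-1/s_i}$. For every small $\varepsilon>0$,
\[
\E\big[(\textstyle\max_{i\ge1}c_i)^{-2}\big]\ge\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{-N}.
\]
Letting $\varepsilon\to0$ shows that $\E[\tau^2\mid W]=\infty$.

(b) Independently for each $i$, take $c_i=s_i$ with probability $N^{-2}$ and $c_i=\varepsilon s_i$ otherwise. With probability at least $1-1/N$, all training inputs are of the second kind. On this event, a query of the first kind has $\tau\to\infty$ as $\varepsilon\to0$. Such queries have the fixed probability $N^{-2}$, so on the same event the conditional risk tends to infinity in probability. Choose $\varepsilon$ small enough.

(c) Let $S=[0,2^{-j})$, where $j\ge1$ is least with $2^j\ge|U|$. The indicator of $S$ has a finite Walsh expansion, so $c\mathbf 1_S\in\calI$ for some $c>0$. Take every $p_i=c\mathbf 1_S$, with input errors equal to $\varepsilon$ times standard normals. As $\varepsilon\to0$, we have $x_i\to c(k_i/n_i)(1,\dots,1)$, where $k_i$ counts the sample points in $S$.

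The training limits lie in a fixed set $\Lambda$ of $n+1$ points. The query limit lies outside $\Lambda$ unless $k_0\in\{0,n+1\}$, which has probability $o(1)$ because $|U|=o(n)$. Outside this event, choose $v$ orthogonal to $z(\Lambda)$ but not to the limit of $z_0$. Then \eqref{eq:tau} gives $\tau\to\infty$. For small enough $\varepsilon$, therefore, $|\hat f_0(P_0)|\ge1$ with probability $1-o(1)$, whereas $q_0=0$.
\end{proof}

\end{document}
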